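\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,times}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\nrm}[1]{\left\|#1\right\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zs}{\mathbb{Z}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\begin{document}

\title{Convergence of the recursive $k$-medians algorithm for arbitrary distributions and unbalanced clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recursive $k$-medians algorithm of Cardot, C\'enac and Monnez is known to approach the stationary points of its criterion when the data are bounded, have a density and satisfy an inverse moment condition, provided that all the clusters grow at the same rate. For steps inversely proportional to the cluster sizes, all four assumptions are removed. For every distribution on a separable Hilbert space whose criterion is bounded below, the criterion converges and the centers become stationary almost surely. The centers that keep a positive share of the sample, and their averages, have stationary limit points in norm. For slower steps, stationarity holds along almost all iterations, whatever the distribution. It is also proved that the clusters which keep growing do so at the same rate when the data have a density with compact convex support. The main tool is a descent inequality over many time scales in which each center pays only for its own updates.
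\end{abstract}

\section{Introduction}

The $k$-medians criterion is the mean distance from an observation to the nearest of $k$ centers. It is less sensitive to outliers than the $k$-means criterion, and \citet{CCM12} showed how to optimize it in a single pass over the data. In their algorithm, modeled on that of \citet{MacQueen}, each observation attracts the nearest center by a step of length $c_\gamma(1+c_\alpha N)^{-\alpha}$, where $N$ is the current size of the cluster.

Their Theorem~1, whose proof rests on \citet{Monnez}, states that the centers converge almost surely to the set of stationary points of the criterion. It requires the observation $Z$ to have a density on $\R^d$ and to be bounded, and $\E\nrm{Z-y}^{-1}$ to be bounded in $y$. The model used in their simulations, a Gaussian mixture contaminated by a point mass, meets none of these conditions. The theorem also requires the ratios between the steps of the different centers to stay bounded. Since the steps depend on the cluster sizes, this is an assumption on the trajectory under study.

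\medskip

To our knowledge, this is still the best result for the algorithm when $k\geq2$. The convex case $k=1$ is treated in Hilbert spaces by \citet{CCZ13}, and the choice of $k$ by \citet{GS22}. For the $k$-means criterion, \citet{Pages} studies a step common to all the centers. \citet{DMS22} allow different steps for densities with bounded support, but modify the rule based on cluster sizes in order to obtain stationarity. The general theory of stochastic subgradient methods \citep{EN98,DDKL20} does allow atoms, and \citet{KN24} apply it to the clustering of finite datasets. It assumes a finite dimension, a common step, bounded iterates and a Sard condition, namely that the critical values contain no interval. Without a Sard condition, \citet{BPR20} prove that a bounded deterministic subgradient sequence of a path differentiable function spends most of its time near critical points, and \citet{RZ20} shows that it may have other limit points and nonconvergent values.

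\medskip

We prove that for $\alpha=1$ the algorithm needs none of these assumptions. The law of $Z$ may be discrete, singular, unbounded or infinite dimensional, and the cluster sizes may behave in any way. We only ask that the criterion be bounded below. For $\alpha<1$ we obtain stationarity in the Ces\`aro sense for every law. We also prove the balance of the cluster sizes, instead of assuming it, for densities with compact convex support.

Two difficulties must be overcome together. Near an atom, one iteration may increase the criterion by an amount of the order of the step, so the usual supermartingale argument fails. Moreover, a rarely updated center can make steps arbitrarily larger than the others, so there is no common time scale. We average the increments of the criterion over $J$ dyadic time lags and apply the Hardy--Littlewood maximal inequality to each center and each data point separately. The main error charged to a center is then $J^{-2}$ times the sum of its own expected steps, whatever the other centers do.

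\medskip

Section~\ref{sec:algo} describes the algorithm and defines stationarity. Section~\ref{sec:conv} states the results and discusses their hypotheses. All the proofs are in the Appendix.

\section{The recursive $k$-medians algorithm}\label{sec:algo}

\subsection{Setting and notation}

Let $Z_1,Z_2,\ldots$ be independent copies of a random element $Z$, with law $\mu$, of a separable real Hilbert space $H$. For a configuration $x=(x^1,\ldots,x^k)\in H^k$, put $\nrm{x}=\max_r\nrm{x^r}$ and
\[
g(x)=\E\Big[\min_r\nrm{Z-x^r}-\nrm{Z}\Big].
\]
Subtracting $\nrm Z$, as in \citet{Kem87}, makes $g$ finite and $1$-Lipschitz without any moment assumption. Let $I_r(z;x)$ be $1$ if $x^r$ is the center nearest to $z$ and $0$ otherwise. Ties go to the smallest index, so that $\sum_rI_r=1$. With $U(v)=v/\nrm v$ and $U(0)=0$, define
\[
p_r(x)=\E[I_r(Z;x)],\qquad D_r(x)=\E[I_r(Z;x)\,U(x^r-Z)],\qquad D=(D_1,\ldots,D_k).
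\]
If $Z$ has a density on $\R^d$ and the centers are distinct, then $D(x)=\nabla g(x)$ by dominated convergence. All our definitions also apply to a subfamily $x^R=(x^r)_{r\in R}$, viewed as a configuration of $|R|$ centers.

\subsection{The algorithm and its averaged version}

Let $X_1\in H^k$ be independent of the data, and $\CF_n=\sigma(X_1,Z_1,\ldots,Z_{n-1})$. Write $I_n^r=I_r(Z_n;X_n)$ and $N_n^r=1+\sum_{s<n}I_s^r$. The algorithm of \citet{CCM12} is
\begin{equation}\label{algo}
X_{n+1}^r=X_n^r-a_n^rG_n^r,\qquad G_n^r=I_n^r\,U(X_n^r-Z_n),
\end{equation}
with the steps
\begin{equation}\label{gains}
a_n^r=\gamma_{N_n^r},\qquad \gamma_j=c_\gamma(1+c_\alpha j)^{-\alpha},\qquad c_\gamma,c_\alpha>0,\quad 0<\alpha\leq1 .
\end{equation}
The averaged center $\bar X_n^r$ is the mean of the $N_n^r$ successive positions of center $r$, that is, of $X_1^r$ and of the $X_{s+1}^r$ with $s<n$ and $I_s^r=1$.

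\subsection{Stationary points}

Since $g$ need not be differentiable, we measure stationarity by what can be gained from reassigning the data and from moving the centers. An \emph{assignment} is a measurable map $\pi:H\to[0,1]^k$ with $\sum_r\pi_r=1$. Set $\Delta(x)=\inf_\pi\Delta(x,\pi)$, where
\begin{align*}
\Delta(x,\pi)={}&\E\Big[\sum_r\pi_r(Z)\nrm{Z-x^r}-\min_r\nrm{Z-x^r}\Big]\\
&+\sum_r\sup_{\nrm v\leq1}\E\big[\pi_r(Z)\big(\nrm{Z-x^r}-\nrm{Z-x^r-v}\big)\big].
\end{align*}
Both terms are nonnegative and $2$-Lipschitz in $x$, so $\Delta$ is $4$-Lipschitz. The infimum is attained, by compactness and lower semicontinuity for the weak$^*$ topology of $L^\infty(\mu)$.

We call $x$ \emph{stationary} if $\Delta(x)=0$. A local minimum of a convex function is global, so this means that some assignment sends almost every point to its nearest centers and makes each $x^r$ a geometric median of the measure $\pi_r\mu$. For a law with a density and distinct centers, this is the usual condition $\nabla g(x)=0$.

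\section{Almost sure convergence}\label{sec:conv}

\subsection{The main theorem}

We use the following hypotheses. The second one serves only for the statements about gradients and balanced clusters.
\begin{itemize}
\item[(H1)] $g$ is bounded below on $H^k$.
\item[(H2)] $H=\R^d$ with $d\geq2$, $Z$ has a density, and $X_1^1,\ldots,X_1^k$ are distinct.
\end{itemize}

\begin{thm}\label{thm1}
Let $\alpha=1$ and assume (H1). The following statements hold almost surely.
\begin{itemize}
\item[(i)] The sequence $g(X_n)$ and the series $\sum_n\Delta(X_n)^2/n$ converge, and $\Delta(X_n)\to0$. In particular, every limit point of $(X_n)$ is stationary.
\item[(ii)] Every subsequence has a further subsequence along which $N_n^r/n\to q_r$ for all $r$ and, for all $r\in R=\{r:q_r>0\}$, both $X_n^r$ and $\bar X_n^r$ converge in norm to the same point $x^r$. The configuration $x^R$ is stationary, with clusters of masses $q_r$. If $\E\nrm Z<\infty$, then $g(x^R)=\lim g(X_n)$.
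\item[(iii)] If (H2) holds and $\E\nrm Z<\infty$, then the points $x^r$ in (ii) are distinct and $\nabla g(X_n)\to0$.
\end{itemize}
\end{thm}

If $Z$ is bounded, so is $(X_n)$, by (\ref{dist}) below. For every law with bounded support in $\R^d$, the distance from $X_n$ to the set of stationary points therefore tends to zero. Part (ii) covers the averaged estimator without assuming that this set is finite.

\subsection{Other steps}

\citet{CCM12} recommend $\alpha=3/4$ in practice. The next two theorems apply to that choice.

\begin{thm}\label{thm2}
Let $0<\alpha<1$. For every law $\mu$, almost surely, $n^{-1}\sum_{t\leq n}\Delta(X_t)^2\to0$. Under (H1), this mean is almost surely $O(1/\log^2n)$.
\end{thm}

\begin{thm}\label{thm3}
Let $0<\alpha\leq1$. Assume (H2) and that the support of $\mu$ is compact and convex. Almost surely, each center is either updated finitely many times or satisfies $\liminf N_n^r/n>0$.

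If moreover $\alpha>1/2$ and $\sup_y\E\nrm{Z-y}^{-1}<\infty$, then almost surely $g(X_n)$ converges, and $\nabla g(X_n)$ and the distance from $X_n$ to the set of stationary points tend to zero.
\end{thm}

The second part of Theorem~\ref{thm3} uses the following proposition. It allows general steps, as Theorem~1 of \citet{CCM12} does, and extends that theorem by the same supermartingale method.

\begin{prop}\label{prop}
Consider (\ref{algo}) with any positive $\CF_n$-measurable steps, and put $b_n=\min_ra_n^r$. Assume (H1), $\sup_y\E\nrm{Z-y}^{-1}<\infty$ and $\sum_{n,r}(a_n^r)^2p_r(X_n)<\infty$ almost surely. Then $g(X_n)$ and $\sum_{n,r}a_n^r\nrm{D_r(X_n)}^2$ converge almost surely. Almost surely on the event where $\sum b_n=\infty$ and $\nrm{X_{n+1}-X_n}=O(b_n)$, we have $\Delta(X_n)\to0$, and also $\nabla g(X_n)\to0$ under (H2).
\end{prop}

\subsection{Remarks on the hypotheses}

Without (H1), the minimization problem has no solution. The hypothesis holds when $\E\nrm Z<\infty$. More generally, since
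\[
-g(x)\leq\sum_r\nrm{x^r}\,\PP(\nrm Z>\nrm{x^r}/2),
\]
it holds when $t\,\PP(\nrm Z>t)$ is bounded, which includes Cauchy tails.

The restriction to $R$ in Theorem~\ref{thm1}(ii) cannot be avoided, because a center started far from a bounded support may never be updated. The inverse moment condition of Theorem~\ref{thm3} holds as soon as the density is bounded.

We do not claim that $X_n$ converges to a single point or that its limit points are local minima. For $\alpha<1$ and a general law, we do not know whether $\Delta(X_n)\to0$ along the whole sequence.

\section*{Appendix: Proofs}

Besides the almost supermartingale theorem of \citet{RS71}, we use three classical results.
\begin{itemize}
\item[(T1)] \citep{HL30} For $f\geq0$ in $\ell^2(\Zs)$, the function $t\mapsto\sup_{q\geq1}q^{-1}\sum_{l=0}^{q-1}f(t-l)$ has $\ell^2$ norm at most $2\nrm f_2$.
\item[(T2)] \citep[Theorem 3.5]{Pin94} A sum $M$ of $\ell$ martingale differences in $H$, each of norm at most $2$, satisfies $\PP(\nrm M\geq y)\leq2e^{-y^2/(8\ell)}$.
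\item[(T3)] \citep[12.13--12.15]{Wil91} Almost surely, a square integrable martingale $M_n$ converges if $\langle M\rangle_\infty<\infty$, and is $o(\langle M\rangle_n)$ otherwise. In particular, $N_n^r$ and $P_n^r=\sum_{s\leq n}p_r(X_s)$ are either both bounded or asymptotically equivalent.
\end{itemize}
Positive constants $c,C$ depend only on $k,\alpha,c_\gamma,c_\alpha$. The letter $\Gamma$ denotes an almost surely finite random variable that depends on none of the indices. All may change from line to line. We put $V_n^r=G_n^r-D_r(X_n)$ and $h(S)=\sum_{j\leq S}j^{-\alpha}$.

\subsection*{Proof of Theorem~\ref{thm1}}

Steps 1 to 4 hold for every law and every $\alpha\in(0,1]$.

\step{Step 1: elementary inequalities}
For $x,y,z\in H$, let $B(z;x,y)=\nrm{y-z}-\nrm{x-z}-\ps{U(x-z)}{y-x}$. This vanishes if $y=z$, equals $\nrm{y-x}$ if $x=z$, and otherwise equals $\frac12\nrm{y-z}\nrm{U(x-z)-U(y-z)}^2$. Since $\nrm{U(v)-U(v')}\leq2\nrm{v-v'}/\nrm{v'}$, we get
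\begin{equation}\label{breg}
0\leq B(z;x,y)\leq2\min\Big(\nrm{y-z},\frac{\nrm{y-x}^2}{\nrm{y-z}}\Big).
\end{equation}
For configurations $x$ and $y$, using the cells of $x$ with the centers of $y$ gives, as in \citet{CCM12},
\begin{equation}\label{model}
g(y)-g(x)\leq\sum_r\ps{D_r(x)}{y^r-x^r}+\sum_r\E\big[I_r(Z;x)B(Z;x^r,y^r)\big].
\end{equation}
We also have $B(z;x,y)\leq\min(2\nrm{y-x},\nrm{y-x}^2/\nrm{x-z})$. With $\varepsilon(a)=\sup_y\E\min(2,a/\nrm{Z-y})$, it follows that
\begin{equation}\label{onestep}
g(X_{s+1})\leq g(X_s)-\sum_ra_s^r\ps{D_r(X_s)}{G_s^r}+\sum_rI_s^ra_s^r\varepsilon(a_s^r).
\end{equation}
The same holds with $X^R$ in place of $X$ and sums over $r\in R$. If $Z$ has a density, then $\varepsilon(a)\to0$ as $a\to0$.

Next, let $x_1,\ldots,x_T,y$ be configurations and $\pi_r=T^{-1}\sum_sI_r(\cdot\,;x_s)$. Then
\begin{equation}\label{gap}
\Delta(y,\pi)\leq\frac1T\sum_s\big(g(x_s)-g(y)\big)+\frac3T\sum_{s,r}p_r(x_s)\nrm{x_s^r-y^r}+\sum_r\Big\|\frac1T\sum_sD_r(x_s)\Big\|.
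\end{equation}
Indeed, for the first term of $\Delta(y,\pi)$ we use $\nrm{z-y^r}\leq\nrm{z-x_s^r}+\nrm{x_s^r-y^r}$. For the second, this bound and convexity give
\[
\nrm{z-y^r}-\nrm{z-y^r-v}\leq2\nrm{x_s^r-y^r}-\ps{U(x_s^r-z)}{v}.
\]
Multiplying by $I_r(z;x_s)$, integrating and averaging over $s$ yields (\ref{gap}). In particular, $\Delta(x)\leq\sum_r\nrm{D_r(x)}\leq1$.

\step{Step 2: a deterministic inequality for one center and one data point}
Fix $J\geq1$. For $u\geq1$, define
\[
w(u)=\sum_{j=0}^J(j+1)^24^{-j}\ind{u\leq2^j}.
\]

\begin{lem}\label{det}
Let $(a_s)_{s\in\Zs}$ be positive and nonincreasing, and let $G_s\in H$ and $\varphi_s\in[0,1]$ vanish for all but finitely many $s$. Let $x_{s+1}=x_s-a_sG_s$ and
\[
L_j^2=4^{-j}\sum_{s\in\Zs}\nrm{x_{s+2^j}-x_s}^2/a_s .
\]
Then $(L_j)_{j\geq0}$ is nonincreasing and, for every $z\in H$,
\[
\sum_{s\in\Zs}\sum_{u\geq1}w(u)\big[\ps{G_s}{x_{s+u}-x_s}+\varphi_sB(z;x_s,x_{s+u})\big]
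\leq-\frac14\sum_{j=0}^J(j+1)^2L_j^2+CJ\sum_sa_s\varphi_s .
\]
\end{lem}

\begin{proof}
Put $\Lambda^2=\sum_{j\leq J}(j+1)^2L_j^2$ and $A=\sum_sa_s\varphi_s$.

\emph{(a) The inner products.} We use the telescoping argument of online gradient descent \citep{Zin03}, with the final point as comparison point. Fix $t$ and let $e_s=\nrm{x_s-x_t}^2$. Expanding $e_{s+1}$ gives
\[
\ps{G_s}{x_t-x_s}\leq\frac{e_{s+1}-e_s}{2a_s}\leq\frac{e_{s+1}}{2a_{s+1}}-\frac{e_s}{2a_s}.
\]
Sum over $t-2^j\leq s<t$, then over $t$, then over $j$ with the weights $(j+1)^24^{-j}$. The inner products contribute at most $-\Lambda^2/2$.

\emph{(b) The maximal speed.} For $s\leq t$, let $\rho(s,t)=\nrm{x_t-x_s}/\sqrt{a_s}$. Since $(a_s)$ is nonincreasing, $\rho(s,t)\leq\rho(s,s')+\rho(s',t)$ for $s\leq s'\leq t$. Minkowski's inequality then gives $L_{j+1}\leq L_j$.

Let $E_j(t)=\max_{0\leq u\leq2^j}\rho(t-u,t)$ and $v_j=2^{-j}\nrm{E_j}_2$. By bisection, as in the Rademacher--Menshov inequality,
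\[
E_{j+1}(t)\leq\rho(t-2^j,t)+\big(E_j(t)^2+E_j(t-2^j)^2\big)^{1/2}.
\]
Thus $v_0=L_0$ and $v_{j+1}\leq L_j/2+v_j/\sqrt2$, whence $v_j\leq2\sum_{i\leq j}2^{-(j-i)/2}L_i$. As $j+1\leq(i+1)(j-i+1)$, Young's convolution inequality yields $\sum_{j\leq J}(j+1)^2v_j^2\leq C\Lambda^2$.

Now let $M_j(t)=\sup_{u\geq1}\rho(t-u,t)/\max(u,2^j)$. With $q=\lceil u2^{-j}\rceil$, we have $\rho(t-u,t)\leq\sum_{l=0}^{q-1}E_j(t-l2^j)$ and $q2^j\leq2\max(u,2^j)$. Applying (T1) on each residue class modulo $2^j$ gives $\nrm{M_j}_2\leq4v_j$. Hence
\begin{equation}\label{speed}
\sum_{j\leq J}(j+1)^2\nrm{M_j}_2^2\leq C\Lambda^2 .
\end{equation}

\emph{(c) The remainders.} Let $f_s=\sqrt{a_s}\,\varphi_s$ and $f^*(t)=\sup_qq^{-1}\sum_{u=1}^qf_{t-u}$, so that $\nrm{f^*}_2\leq2\sqrt A$ by (T1). We claim that
\begin{equation}\label{claim}
\sum_{u\geq1}\frac{\varphi_{t-u}B(z;x_{t-u},x_t)}{\max(u,2^j)^2}\leq6M_j(t)f^*(t).
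\end{equation}
Write $M=M_j(t)$ and $\lambda=\nrm{x_t-z}$. The left side vanishes if $M\lambda=0$. Otherwise, by (\ref{breg}), it is at most
\[
2\sum_u\varphi_{t-u}\min\big(\lambda/u^2,\;a_{t-u}M^2/\lambda\big).
\]
Let $u_0$ be the least $u\geq1$ with $u\sqrt{a_{t-u}}\,M\geq\lambda$, and recall that $a_{t-u}$ is nondecreasing in $u$. For $u<u_0$, the term of the sum is at most $Mf_{t-u}/(u_0-1)$, so these terms total at most $Mf^*(t)$. For $u\geq u_0$, it is at most $Mf_{t-u}\,u_0/u^2$. The sequence $\min(1/u_0,u_0/u^2)$ is nonincreasing with sum at most $2$, so these terms total at most $2Mf^*(t)$ by summation by parts. This proves (\ref{claim}).

Since $(j+1)^2=\sum_{i\leq j}(2i+1)$, we have $w(u)\leq\frac43\sum_{j\leq J}(2j+1)\max(u,2^j)^{-2}$. By (\ref{claim}), (\ref{speed}) and the Cauchy--Schwarz inequality, the remainders contribute at most
\[
C\sqrt A\sum_{j\leq J}(j+1)\nrm{M_j}_2\leq C\sqrt{AJ}\,\Lambda\leq\Lambda^2/4+CJA.\qedhere
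\]
\end{proof}

\step{Step 3: the noise, measured in the clock of each center}
The logarithm in the next bound involves the cluster size $N_t^r$, which may be much smaller than $t$.

\begin{lem}\label{noise}
Almost surely, for all $r$ and all $s\leq t$,
\[
P_t^r\leq\Gamma N_t^r,\qquad\Big\|\sum_{i=s}^tV_i^r\Big\|\leq\Gamma(t-s+1)^{2/3}\log(1+N_t^r).
\]
\end{lem}

\begin{proof}
The first bound follows from (T3). Thus $Q_t=\sum_{i\leq t}(I_i^r+p_r(X_i))\leq\Gamma N_t^r$. Also $\nrm{V_i^r}\leq Q_i-Q_{i-1}\leq2$. For an integer $q\geq1$, let $\sigma_q=\inf\{t:Q_t\geq q\}$, a stopping time for $(\CF_{t+1})$. By (T2),
\[
\PP\Big(\sigma_q<\infty,\ \Big\|\sum_{i=1}^\ell V^r_{\sigma_q+i}\Big\|\geq\ell^{2/3}\log(1+q)\Big)\leq2\exp\big(-\ell^{1/3}\log^2(1+q)/8\big).
\]
This is summable over $(q,\ell)$. By the Borel--Cantelli lemma, all these sums have norm at most $\Gamma\ell^{2/3}\log(1+q)$.

Given $s\leq t$, take $q=\lfloor Q_{s-1}\rfloor+1$, so that $\sigma_q\geq s$ and $q\leq\Gamma N_t^r$. The terms with $s\leq i\leq\min(\sigma_q,t)$ have total norm at most $3$. The preceding bound applies to the remaining terms.
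\end{proof}

\step{Step 4: the descent inequality}
Given $m<n$, freeze the algorithm outside $[m,n]$: put $x_t=X_m$ for $t\leq m$, $x_t=X_t$ for $m\leq t\leq n$ and $x_t=X_n$ for $t\geq n$. Let $L_j^r$ be the quantity of Lemma~\ref{det} for the sequence $(x_s^r)$ and the steps $a^r_{\max(s,m)}$.

\begin{lem}\label{desc}
Almost surely, for all integers $J\geq1$, $S\geq2$ and $m<n\leq m+S$,
\[
g(X_n)+\frac14\sum_r(L_J^r)^2\leq\max_{m\leq t\leq m+2^J}g(X_t)+\Gamma h(S)\,\frac{J+\log S}{J^3}.
\]
\end{lem}

\begin{proof}
Let $W=\sum_uuw(u)$, so that $J^3/6\leq W\leq\sum_{j\leq J}(j+1)^2$. Telescoping gives
\[
W\big(g(X_n)-g(X_m)\big)=\sum_{s\in\Zs}\sum_{u\geq1}w(u)\big(g(x_{s+u})-g(x_s)\big).
\]
The terms with $s\geq n$ vanish. For each $u$, fewer than $u$ terms with $s<m$ are nonzero. The terms with $s<m$ therefore contribute at most $W(\max_{m\leq t\leq m+2^J}g(X_t)-g(X_m))$.

For $m\leq s<n$, use (\ref{model}) with $D_r(X_s)=G_s^r-V_s^r$. Apply Lemma~\ref{det} to each center, with $G_s=G_s^r$ and $\varphi_s=I_r(z;X_s)$ for $m\leq s<n$ and both zero elsewhere, and integrate in $z$. Apart from the noise, center $r$ contributes at most
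\[
-\frac W4(L_J^r)^2+CJ\sum_{s=m}^{n-1}a_s^rp_r(X_s).
\]
By Lemma~\ref{noise}, $a_s^r\leq\Gamma(1+P_s^r)^{-\alpha}$. The last sum is thus at most $\Gamma\int_0^S(1+v)^{-\alpha}dv\leq\Gamma h(S)$.

For the noise, expand $x^r_{s+u}-x^r_s$ into steps and exchange the sums:
\[
-\sum_{s=m}^{n-1}\sum_{u=1}^{2^j}\ps{V_s^r}{x_{s+u}^r-x_s^r}
=\sum_{i=m}^{n-1}a_i^r\Big\langle G_i^r,\sum_{\ell=1}^{2^j}\ \sum_{s=\max(m,i-\ell+1)}^iV_s^r\Big\rangle .
\]
By Lemma~\ref{noise}, this is at most $\Gamma2^{5j/3}\sum_{i=m}^{n-1}I_i^ra_i^r\log(1+N_i^r)$. The latter sum consists of terms $\gamma_N\log(1+N)$ for at most $S$ distinct integers $N$. Those with $N>S$ are each at most $CS^{-\alpha}\log S$, so the sum is at most $Ch(S)\log S$. Since $\sum_j(j+1)^22^{-j/3}<\infty$, the noise contributes at most $\Gamma h(S)\log S$. It remains to divide by $W$.
\end{proof}

\begin{lem}\label{key}
Let $\tau_m$ be the largest power of two not exceeding $m^{\alpha^2/4}$. Almost surely, for all large $m$ and all $m<n\leq m^3$,
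\[
g(X_n)+c\sum_{t=m}^{n-1}t^{-\alpha}\Delta(X_t)^2\leq\max_{m\leq t\leq m+\tau_m}g(X_t)+\Gamma\frac{h(n)}{\log^2m}.
\]
\end{lem}

\begin{proof}
Write $\tau=\tau_m=2^J$ and $\nu=\tau^{2/\alpha}$. Call $t\in[m,n)$ bad if $t>n-\tau$, or if $I_s^r=1$ and $N_s^r<\nu$ for some $r$ and some $s\in[t,t+\tau)$. There are at most $\tau+k\nu\tau\leq Cm^{3\alpha/4}$ bad times. As $\Delta\leq1$, they contribute at most $Cm^{-\alpha/4}$ to the sum.

For any other $t$ and for $s\in[t,t+\tau)$, we have $\nrm{X_s-X_t}\leq C\tau\nu^{-\alpha}=C/\tau$. A center updated in this window has $N_t^r\geq\nu$, and so $0\leq1-a_s^r/a_t^r\leq\tau/\nu\leq1/\tau$. Hence, for every $r$,
\[
\Big\|\frac1\tau\sum_{s=t}^{t+\tau-1}G_s^r\Big\|\leq\frac{\nrm{X_{t+\tau}^r-X_t^r}}{\tau a_t^r}+\frac1\tau .
\]
Inequality (\ref{gap}) on this window and Lemma~\ref{noise} give
\[
\Delta(X_t)\leq\sum_r\frac{\nrm{X_{t+\tau}^r-X_t^r}}{\tau a_t^r}+\Gamma\tau^{-1/3}\log m .
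\]
Since $t^{-\alpha}\leq Ca_t^r$, we obtain $\sum_{t=m}^{n-1}t^{-\alpha}\Delta(X_t)^2\leq C\sum_r(L_J^r)^2+\Gamma h(n)/\log^2m$. We conclude by Lemma~\ref{desc} with $S=n$, since $J\geq c\log m$ and $\log n\leq3\log m$.
\end{proof}

\step{Step 5: proof of (i)}
From now on $\alpha=1$ and (H1) holds. Let $\omega_m(S)=\max_{m\leq t\leq m+S}g(X_t)-g(X_m)$. Lemma~\ref{desc} with $S=4^J$ gives $\omega_m(4^J)\leq\omega_m(2^J)+\Gamma/J$. Applying this to $J,2J,4J,\ldots$ yields
\[
\sup_{n\geq m}g(X_n)-g(X_m)\leq\omega_m(2^J)+2\Gamma/J .
\]
Each center either stops or has steps tending to zero, so $X_{n+1}-X_n\to0$ and $\omega_m(2^J)\to0$ for fixed $J$. The left side therefore tends to zero. Since $g$ is bounded below, $g(X_n)$ has a finite limit.

Let $m_i=2^{2^i}$, and let $t_i$ maximize $g(X_t)$ on $[m_i,m_i+\tau_{m_i}]$. For large $i$, Lemma~\ref{key} with $m=m_i$ and $n=t_{i+1}$ gives
\[
c\sum_{m_i\leq t<m_{i+1}}\Delta(X_t)^2/t\leq g(X_{t_i})-g(X_{t_{i+1}})+\Gamma2^{-i}.
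\]
Summing over $i$ shows that $\sum_t\Delta(X_t)^2/t<\infty$.

We next prove that, for every $\delta>0$ and every $r$,
\begin{equation}\label{still}
\max\big\{\nrm{X_n^r-X_m^r}:\ m\leq n,\ N_m^r>\delta n\big\}\longrightarrow0,
\end{equation}
where an empty maximum is zero. Take $S=4^J\in[n,4n)$. For $m<n$, at least $S$ integers $s$ satisfy $s\leq m$ and $s+2S\geq n$. Hence
\[
(L_J^r)^2\geq(L_{2J+1}^r)^2\geq\frac{\nrm{X_n^r-X_m^r}^2}{4Sa_m^r}.
\]
If $N_m^r>\delta n$, then $Sa_m^r\leq C/\delta$ and $m>\delta n$. Lemma~\ref{desc} and the convergence of $g(X_t)$ show that $L_J^r\to0$ uniformly in such $m$. This proves (\ref{still}).

Put $\theta_s^r=I_s^r+p_r(X_s)$. We deduce that
\begin{equation}\label{kappa}
\frac1n\sum_{s<n}\theta_s^r\nrm{X_s^r-X_n^r}\longrightarrow0 .
\end{equation}
Indeed, fix $\delta\in(0,1)$. The times with $N_s^r>\delta n$ contribute $o(1)$ by (\ref{still}). For the others, we use $\nrm{X_s^r-X_n^r}\leq C\log(en/N_s^r)$ and the bound $\sum_{s:N_s^r\leq y}\theta_s^r\leq\Gamma y$, which follows from Lemma~\ref{noise}. Grouping them according to $2^{-i-1}\delta n<N_s^r\leq2^{-i}\delta n$, we see that they contribute at most
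\[
\Gamma\sum_{i\geq0}2^{-i}\delta\log(2^{i+1}e/\delta),
\]
which tends to zero with $\delta$.

Let $y_1,\ldots,y_N$, with $N=N_n^r$, be the successive positions of center $r$. By (\ref{kappa}),
\begin{equation}\label{avg}
N_n^r\nrm{\bar X_n^r-X_n^r}\leq\sum_{s<n}I_s^r\nrm{X_s^r-X_n^r}=o(n).
\end{equation}
Since $\nrm{X_n^r-X_1^r}=O(\log n)$, summation by parts gives
\[
c_\gamma\sum_{s<n}G_s^r=\sum_{j<N}(1+c_\alpha j)(y_j-y_{j+1})=X_1^r-X_n^r+c_\alpha N_n^r(\bar X_n^r-X_n^r)=o(n).
\]
By Lemma~\ref{noise}, $\sum_{s<n}D_r(X_s)=o(n)$ as well. Let $\pi_{n,r}=(n-1)^{-1}\sum_{s<n}I_r(\cdot\,;X_s)$. With $y=X_n$, the three terms on the right of (\ref{gap}) tend to zero. Thus $\Delta(X_n,\pi_n)\to0$, which completes the proof of (i).

\step{Step 6: proof of (ii)}
Extract a subsequence along which $N_n^r/n\to q_r$ and $\pi_n\to\pi$ weakly$^*$ in $L^\infty(\mu)$. By (T3), $\E\pi_r(Z)=q_r$. If the functions $f_n$ are uniformly bounded and converge pointwise to $f$, then $\int\pi_{n,r}f_n\,d\mu\to\int\pi_rf\,d\mu$. Fix $r\in R$ and apply this to
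\[
f_n(z)=\nrm{z-X_n^r}-\nrm{z-X_n^r-v_n},\qquad\nrm{v_n}\leq1 .
\]
Since $\Delta(X_n,\pi_n)\to0$ and $q_r>0$, no pointwise limit of such functions along a subsequence can be everywhere positive.

If $\nrm{X_n^r}\to\infty$ along a subsequence, the choice $v_n=-U(X_n^r)$ gives $f=1$. So $X_n^r$ is bounded, and we may assume that it converges weakly to some $x^r$, with $\nrm{X_n^r-x^r}\to\ell$. For small $\eta>0$, the choice $v_n=\eta(x^r-X_n^r)$ gives
\[
f(z)=\big(\nrm{z-x^r}^2+\ell^2\big)^{1/2}-\big(\nrm{z-x^r}^2+(1-\eta)^2\ell^2\big)^{1/2}.
\]
Hence $\ell=0$. Thus $X_n^r\to x^r$ in norm, and $\bar X_n^r\to x^r$ by (\ref{avg}).

For $r\notin R$ we have $\pi_r=0$. The first term of $\Delta(X_n,\pi_n)$ is at least
\[
\sum_{r\in R}\E\Big[\pi_{n,r}(Z)\Big(\nrm{Z-X_n^r}-\min_{j\in R}\nrm{Z-X_n^j}\Big)\Big].
\]
Passing to the limit here, and in the second term for each fixed $v$, gives $\Delta(x^R,\pi)=0$. Finally, $g(X_n)\leq g(X_n^R)\to g(x^R)$, and if $\E\nrm Z<\infty$ then
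\[
g(X_n)\geq\sum_{r\in R}\E\big[\pi_{n,r}(Z)\nrm{Z-X_n^r}\big]-\E\nrm Z-\Delta(X_n,\pi_n)\longrightarrow g(x^R).
\]

\step{Step 7: proof of (iii)}
Under (H2), a step has probability zero of taking any given direction. The centers are therefore almost surely distinct at all times, and $D(X_n)=\nabla g(X_n)$.

\begin{lem}\label{sep}
Let $\mu$ have a density on $\R^d$. Let $x_n$ be configurations of distinct centers such that $D(x_n)\to0$ and each $x_n^r$ converges or tends to infinity. Then some limit is finite. A finite limit whose Voronoi cell, among the finite limits, has positive mass is the limit of exactly one center.
\end{lem}

\begin{proof}
If all the centers tended to infinity, we would have $\sum_r\ps{D_r(x_n)}{U(x_n^r)}\to1$. Let $y$ be a finite limit whose open cell $O$ has positive mass, and suppose that the set $T$ of the centers tending to $y$ has at least two elements. For $r\in T$, write $x_n^r=y_n+\eta_n\xi_n^r$, with $\eta_n>0$, $\sum_T\xi_n^r=0$ and $\max_T\nrm{\xi_n^r}=1$. We may assume that $\xi_n^r\to\xi^r$. For $z\neq y$,
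\[
\nrm{z-x_n^r}=\nrm{z-y_n}-\eta_n\ps{U(z-y)}{\xi^r}+o(\eta_n).
\]
By dominated convergence,
\[
\sum_{r\in T}\ps{D_r(x_n)}{\xi^r}\longrightarrow-\int_O\max_{r\in T}\ps{U(z-y)}{\xi^r}\,d\mu(z).
\]
The $\xi^r$ sum to zero and are not all zero, so the integrand is positive outside a hyperplane. This contradicts $D(x_n)\to0$.
\end{proof}

It suffices to work along a subsequence as in (ii) on which every center converges or tends to infinity. Fix a rational $\delta$ with $0<2\delta<\min_Rq_r$, and let $W_n$ be the set of integers in $[(1-\delta)n,n]$. For large $n$, $s\in W_n$ and $r\in R$, we have $N_s^r>\delta n$. Hence $a_s^r$ is of order $1/n$ and, by (\ref{still}), $X_s^r\to x^r$ uniformly on $W_n$.

We first find times $s_n\in W_n$ with $D(X_{s_n})\to0$. Summing (\ref{onestep}) for the subfamily $X^R$ gives
\[
\sum_{s\in W_n}\sum_{r\in R}a_s^r\ps{D_r(X_s^R)}{G_s^r}\leq o(1).
\]
The countably many martingales $\sum_s\ind{N_s^r>\delta s}a_s^r\ps{D_r(X_s^R)}{V_s^r}$, indexed by $(R,r,\delta)$, have increments $O(1/s)$ and converge almost surely. We may thus replace $G_s^r$ by $D_r(X_s)$. Moreover, $\sum_{j\notin R}p_j(X_s)$ bounds both $\nrm{D_r(X_s^R)-D_r(X_s)}$ for $r\in R$ and $\nrm{D_r(X_s)}$ for $r\notin R$. Its sum over $s\leq n$ is $o(n)$ by Lemma~\ref{noise}. It follows that $\sum_{s\in W_n}\nrm{D(X_s)}^2=o(n)$, which provides $s_n$.

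Call $y\in\R^d$ \emph{idle} if $\PP(\nrm{Z-y}<\min_{r\in R}\nrm{Z-x^r})=0$. Any finite limit $y$ of a center along times in $W_n$ is idle, because $g(x^R,y)\geq\lim g(X_t)=g(x^R)$.

On the other hand, $x^r$ is a median of $\pi_r\mu$, so $\E[\pi_r(Z)U(x^r-Z)]=0$. Hence $\pi_r\mu$ charges $\{z:\ps{z-x^r}{e}>0\}$ for every unit vector $e$. By compactness of the sphere and Fatou's lemma, there is $\eta>0$ such that it charges all the sets $\{z:\ps{z-x^r}{e}>\eta\}$. Therefore no point $y$ with $0<\nrm{y-x^r}\leq\eta$ is idle.

Suppose that $X_n^j\to x^r$ for some $j$ and some $r\in R$. Since $X_{s+1}-X_s\to0$, the last two paragraphs force $X_s^j\to x^r$ uniformly on $W_n$, and in particular along $s_n$. Extract again so that every center converges or tends to infinity along $s_n$. All the finite limits are idle, so the cell of $x^r$ among them has mass at least $q_r$. Lemma~\ref{sep} gives $j=r$.

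The points $x^r$ are thus distinct. For $\mu$-almost every $z$, the index of the nearest center in $X_n$ is eventually that of the nearest center in $x^R$. By dominated convergence, $D_r(X_n)\to\E[\pi_r(Z)U(x^r-Z)]=0$ for $r\in R$, and $D_r(X_n)\to0$ for $r\notin R$. \qed

\subsection*{Proof of Theorem~\ref{thm2}}

Apply Lemma~\ref{key} with $m=\lceil\sqrt n\,\rceil$. As $\nrm{X_t-X_1}\leq Ct^{1-\alpha}$, the maximum in that lemma is $O(n^{(1-\alpha)/2})$. Using $\Delta\leq1$ for $t<m$, we get
\[
\frac1n\sum_{t\leq n}\Delta(X_t)^2\leq\frac{\Gamma}{\log^2n}+Cn^{\alpha-1}\max\big(0,-g(X_n)\big).
\]
Under (H1), the last term is $O(n^{\alpha-1})$. In general, $-g(X_n)\leq\int\min(\nrm z,\nrm{X_n})\,d\mu(z)$, which is $o(n^{1-\alpha})$ by dominated convergence. \qed

\subsection*{Proof of Proposition~\ref{prop}}

Here $\varepsilon(a)\leq Ma$ with $M=\sup_y\E\nrm{Z-y}^{-1}$. By (\ref{onestep}),
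\[
\E[g(X_{n+1})\mid\CF_n]\leq g(X_n)-\sum_ra_n^r\nrm{D_r(X_n)}^2+M\sum_r(a_n^r)^2p_r(X_n).
\]
The first assertion follows from the theorem of \citet{RS71}: if nonnegative adapted sequences satisfy $\E[Y_{n+1}\mid\CF_n]\leq Y_n-\zeta_n+\xi_n$, then $Y_n$ and $\sum\zeta_n$ converge almost surely on $\{\sum\xi_n<\infty\}$.

Thus $\eta_n=\sum_{s\geq n}b_s\nrm{D(X_s)}^2\to0$. On the stated event, there is a first time $n'\geq n$ with $\nrm{D(X_{n'})}^2\leq\sqrt{\eta_n}$, and $\sum_{n\leq s<n'}b_s\leq\sqrt{\eta_n}$. Hence $X_{n'}-X_n\to0$ and $D(X_{n'})\to0$. Since $\Delta$ is Lipschitz, $\Delta(X_n)\to0$.

Under (H2), take a subsequence along which each center converges or tends to infinity, and apply Lemma~\ref{sep} to $X_{n'}$. For $\mu$-almost every $z$, the nearest center eventually has the same index in $X_n$ and in $X_{n'}$, and this center has a finite limit. Therefore $D(X_n)-D(X_{n'})\to0$. \qed

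\subsection*{Proof of Theorem~\ref{thm3}}

Let $K$ be a bounded closed convex set carrying $\mu$, and let $d_n$ be the distance from $X_n^r$ to $K$. When $I_n^r=1$, either $X_{n+1}^r$ lies on the segment $[X_n^r,Z_n]$, or it lies within $a_n^r$ of $Z_n$. Thus
\begin{equation}\label{dist}
d_{n+1}\leq\max\Big\{a_n^r,\ \Big(1-\frac{a_n^r}{1+d_n+\operatorname{diam}K}\Big)d_n\Big\}.
\end{equation}
So $(X_n)$ is bounded. Since $\gamma_j\to0$ and $\sum\gamma_j=\infty$, we also have $d_n\to0$ if $r$ is updated infinitely often. We take for $K$ the support of $\mu$.

We claim that $D(X_n)\to0$ along a set $\mathcal N$ of integers of density one. For $\alpha=1$, this is Theorem~\ref{thm1}(iii). For $\alpha<1$, let $A_n^r=\sum_{s<n}a_s^r\nrm{D_r(X_s)}^2$. The martingale $\sum_{s<n}a_s^r\ps{D_r(X_s)}{V_s^r}$ has bracket at most $CA_n^r$, so it is $O(1)+o(A_n^r)$ by (T3). Summing (\ref{onestep}) gives
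\[
\frac12\sum_rA_n^r\leq\Gamma+k\sum_{j\leq n}\gamma_j\varepsilon(\gamma_j)=o(n^{1-\alpha}).
\]
Since $a_s^r\geq cn^{-\alpha}$ for $s<n$, we get $\sum_{s<n}\nrm{D(X_s)}^2=o(n)$, and the claim follows.

Let $r$ be updated infinitely often, and let $X_n\to x$ along a subsequence of $\mathcal N$. Then $x^r$ belongs to the support, so its cell has positive mass. By Lemma~\ref{sep}, $p_r(X_n)$ tends to this mass. By compactness, $\liminf_{n\in\mathcal N}p_r(X_n)>0$, and Lemma~\ref{noise} gives $\liminf N_n^r/n>0$.

It follows that $\nrm{X_{n+1}-X_n}=O(n^{-\alpha})$, while $b_n\geq\gamma_n$. If $\alpha>1/2$, then also $\E\sum_{n,r}(a_n^r)^2p_r(X_n)\leq k\sum_j\gamma_j^2<\infty$. Proposition~\ref{prop} and the boundedness of $(X_n)$ give the second assertion. \qed

\end{document}
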